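\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs,a4wide}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}
\numberwithin{equation}{section}
\def\i{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\title{How often can a stationary process pass for an integrated one?\\ A sharp bound for tests based on epochs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stationarity test of Ould Haye and Philippe compares the periodogram of a sample with the periodograms of $n^\gamma$ epochs. Its level was established for linear processes with independent innovations. We determine what can be achieved when the innovations are only uncorrelated. We consider all location and scale invariant tests that detect Gaussian $I(d)$ processes, $1/2<d<3/2$, even after a perturbation that is negligible on the scale of one epoch. Over stationary ergodic processes with the covariance of a FARIMA$(0,d_0,0)$, the minimax value of the lower limit of the rejection probability is zero if $d_0\le\gamma-1/2$. Otherwise it is the root $p<d_0+1/2$ of $K(p,d_0+1/2)=-\log(1-\gamma)$, where $K$ is the Bernoulli relative entropy. The lower bound uses a fixed process at all large sample sizes. The same construction gives an ergodic white noise whose partial sums are asymptotically those of a random walk, up to a random location and scale of the data, with probability tending to $1/3$. This constant is optimal. For smoothly tapered low-frequency transforms, a white noise can imitate a random walk with probability tending to one.
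\end{abstract}
\textbf{Keywords:} Long memory, stationarity test, self-normalization, weak white noise, lower bound.

\section{Introduction}
The memory parameter $d_0\in(-1/2,1/2)$ of a stationary series is a second-order notion. It is the exponent in the representation
\begin{equation}\label{spec}
f(\lambda)=|\lambda|^{-2d_0}f^*(\lambda)
\end{equation}
of the spectral density, where $f^*$ varies slowly at the origin. The V/S test of \cite{GLP} and the test of \cite{OHP} are designed to separate such series from trends and from integrated processes of order $d>1/2$. The second test cuts $X_1,\dots,X_n$ into $m=\lfloor n^\gamma\rfloor$ epochs of length $\ell=\lfloor n/m\rfloor$ and uses
\begin{equation}\label{Q}
Q_{n,m}(s,\delta)=m^{-2\delta}\sum_{j=1}^s\frac{I_n(2\pi j/n)}{m^{-1}\sum_{h=1}^mI_{n,h}(2\pi j/\ell)},
\end{equation}
where $I_n$ is the periodogram of the sample and $I_{n,h}$ that of the $h$th epoch. With $\delta$ replaced by a local Whittle estimator, the rejection probability tends to the nominal level for each fixed process in the null hypothesis. This is proved for linear filters of i.i.d.\ variables, with a smoothness condition on $f^*$.

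We ask how much of this property can survive when only \eqref{spec} is assumed. We do so for every test that shares two features with \eqref{Q}: it ignores the location and scale of the data, and its consistency is not affected by perturbations that are negligible on the scale of one epoch.

The answer is explicit. A test of this kind with a nontrivial asymptotic level exists if $d_0<\gamma-1/2$ and does not exist if $d_0>\gamma-1/2$. In the second case the failure is not confined to a subsequence of sample sizes. The minimax value of $\liminf_nP(\text{rejection})$ is the number $p<d_0+1/2$ given by
\[
p\log\frac{p}{1/2+d_0}+(1-p)\log\frac{1-p}{1/2-d_0}=\log\frac1{1-\gamma}.
\]
The processes giving the lower bound are ergodic, have moments of all orders, and have exactly the covariance of a FARIMA$(0,d_0,0)$.

Several impossibility results are known for unit root and stationarity tests; see \cite{Cochrane}, \cite{Faust}, \cite{Potscher} and \cite{Muller}. They rest on unfavourable models that may change with $n$. Such arguments do not by themselves bound a level defined one process at a time, as it is in \cite{OHP}. One can often glue the unfavourable models into a single ergodic process that misleads a procedure along a subsequence, in the manner of \cite{OW}. Misleading it at every large $n$ is harder, because the partial sums of an $I(d)$ process grow like $n^{d+1/2}$, which no integrable stationary process can sustain. Indeed, with a deterministic normalization, as in \cite{Lamperti}, a stationary process with finite mean cannot have the scaling limit of an integrated one. We show that with a random normalization it can, on an event of positive probability, and we find the largest such probability. To our knowledge this question has not been studied.

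It is known that the covariance does not determine the behaviour of partial sums or of low-frequency periodograms. \cite{Herrndorf} constructed uncorrelated mixing sequences that violate the central limit theorem, and \cite{HHS} studied long memory models whose Fourier transforms behave differently from those of linear processes. From Herrndorf we borrow the idea of adding layers on separated scales and letting rare events carry the variance.

Section 2 states the results. Section 3 evaluates the bound for the usual choices of $m$. The proofs are in Section 4.

\section{Main results}
Write $\nu=\nu(\lambda)=|1-e^{\i\lambda}|$. Spectral densities, and integrals over frequencies, are taken with respect to $d\lambda/2\pi$ on $[-\pi,\pi]$. We put
\[
H=d+\tfrac12,\qquad H_0=d_0+\tfrac12,\qquad H_1=d_1+\tfrac12,
\]
and
\[
S_k=X_1+\dots+X_k,\qquad \|X\|_n=\max_{k\le n}|S_k|.
\]
For $1/2<d<3/2$, let $Y^{(d)}$ be the Gaussian FARIMA$(0,d,0)$ process: $Y^{(d)}_0=0$, and the increments are centred and stationary with spectral density $\nu^{2-2d}$. Thus $Y^{(1)}$ is a random walk. By a linear $I(d)$ process we mean one as defined in Section 2 of \cite{OHP2}, with i.i.d.\ innovations having four moments. The process $Y^{(d)}$ is an example.

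We use a small null class for the lower bounds and a large one for the upper bounds.

\begin{defi}
Let $-1/2<d_0<1/2$ and let $L$ be the lag operator.\\
$\bullet$ $\mathcal U(d_0)$ is the class of processes $X=(1-L)^{-d_0}\epsilon$ with the following properties. The $\epsilon_t$ are centred and uncorrelated, with variance one. They have the form $\epsilon_t=\Psi((\xi_{t+u})_{u\in\mathbb Z})$ for an i.i.d.\ sequence $(\xi_t)$. Both $\epsilon_0$ and $X_0$ have sub-Gaussian tails.\\
$\bullet$ $\mathcal G(d_0)$ is the class of all processes such that $\E|S_k-k\mu|=O(k^{H_0+\eta})$ for some $\mu\in\R$ and every $\eta>0$.
\end{defi}

The members of $\mathcal U(d_0)$ are strictly stationary and ergodic, with spectral density $\nu^{-2d_0}$. The class $\mathcal G(d_0)$ contains every $L^2$-stationary process satisfying \eqref{spec}, since $\operatorname{Var}S_k\le\int\min(k,2/\nu)^2f$.

Within an epoch, the centred partial sums of $Y^{(d)}$ are of order $\ell^H\asymp n^{(1-\gamma)H}$. This motivates the next definition.

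\begin{defi}\label{tests}
Let $0<\gamma<1$ and $1/2\le d_1<3/2$. A sequence of tests $\phi_n:\R^n\to[0,1]$ belongs to $\mathcal T(\gamma,d_1)$ if both conditions below hold.\\
$\bullet$ $\phi_n(\mu+\sigma x)=\phi_n(x)$ for all $\mu\in\R$ and $\sigma>0$.\\
$\bullet$ For each $d\in(d_1,3/2)$, we have $\E\phi_n(Y^{(d)}+W)\to1$ whenever the random vectors $W=W^{(n)}$, which may depend on $Y^{(d)}$, satisfy $\|W\|_n=o_P(n^{(1-\gamma)H})$.
\end{defi}

The testing problem of \cite{OHP} corresponds to $d_1=1/2$.

\begin{prop}\label{member}
Let $0<\gamma<1$. The test of \cite{OHP} with $m=\lfloor n^\gamma\rfloor$ belongs to $\mathcal T(\gamma,1/2)$, for any $s$, any nominal level and any bandwidth of the local Whittle estimator. So does the V/S test with Bartlett bandwidth $q\asymp n^{1-\gamma}$ and an invariant estimator of the memory parameter confined to a compact subset of $(-1/2,1/2)$.
\end{prop}

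Let
\[
K(p,x)=p\log\frac px+(1-p)\log\frac{1-p}{1-x}.
\]
For $0\le\gamma<\rho<1$, define $p(\gamma,\rho)$ as the unique $p\in(0,\rho]$ such that
\begin{equation}\label{pdef}
K(p,\rho)=-\log(1-\gamma),
\end{equation}
and put $p(\gamma,\rho)=0$ if $\gamma\ge\rho$. The function $p$ is continuous, $p(0,\rho)=\rho$, and $p(\gamma,\rho)\to1$ as $\rho\to1$.

Our first theorem provides the example.

\begin{thm}\label{example}
Let $-1/2<d_0<1/2<d<3/2$, $\rho=H_0/H$ and $0\le\gamma<\rho$. There is a process $X\in\mathcal U(d_0)$ with the following property. For each $n$ one can define, jointly with $X$, an event $A_n$, a copy $Y$ of $Y^{(d)}$ independent of $A_n$, random variables $\mu_n$ and $\sigma_n>0$, and a random vector $W$, such that
\begin{equation}\label{coupling}
X_t=\mu_n+\sigma_n(Y_t+W_t)\quad(1\le t\le n)\quad\text{on }A_n,\qquad \|W\|_n=o_P(n^{(1-\gamma)H}),
\end{equation}
and
\[
\lim_{n\to\infty}P(A_n)=p(\gamma,\rho).
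\]
There is also a process in $\mathcal U(d_0)$ for which \eqref{coupling} holds with $\limsup_nP(A_n)=1$.
\end{thm}

To show that this probability is the largest possible, we use a test that examines all the scales between an epoch and the whole sample. For real $t\ge1$ let
\[
R_t=R_t(X)=\min_{b\in\R}\ \max_{1\le j\le t}\ \frac1j\sum_{k=1}^j|S_k-bk|,
\]
and define
\begin{equation}\label{opt}
\phi_n^*=\ind\Big\{R_n>0\ \text{ and }\ R_t\le(\log n)\,(t/n)^{H_1}R_n\ \text{ for all }t\in[n^{1-\gamma},n]\Big\}.
\end{equation}

\begin{thm}\label{upper}
Let $-1/2<d_0<1/2\le d_1<3/2$, $\rho=H_0/H_1$ and $0<\gamma<1$.
\begin{enumerate}
\item[(i)] The test $\phi^*$ belongs to $\mathcal T(\gamma,d_1)$ and is consistent against every linear $I(d)$ process with $d_1<d<3/2$. If $d_1=1/2$, it is also consistent against $X_t=n^\beta g(t/n)+Z_t$, where $\beta\ge0$, $g$ is piecewise continuous on $[0,1]$ and not a.e.\ constant, and $Z\in\mathcal G(d')$ for some $d'<1/2$.
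\item[(ii)] For every $X\in\mathcal G(d_0)$, almost surely,
\begin{equation}\label{density}
\limsup_{N\to\infty}\frac1{\log\log N}\sum_{n=3}^N\frac{\phi_n^*(X)}{n\log n}\le p(\gamma,\rho).
\end{equation}
Consequently $\liminf_n\E\phi_n^*(X)\le p(\gamma,\rho)$. If $\gamma>\rho$, then almost surely the test rejects for only finitely many $n$.
\end{enumerate}
\end{thm}

\begin{prop}\label{sharp}
Let $d_0,d,\rho,\gamma$ be as in Theorem \ref{example}. If $X\in\mathcal G(d_0)$ satisfies \eqref{coupling}, then $\liminf_nP(A_n)\le p(\gamma,\rho)$.
\end{prop}

\begin{remark}
Take $\gamma=0$, $d_0=0$ and $d=1$. Theorem \ref{example} gives an ergodic white noise that imitates a random walk, in the sense of \eqref{coupling}, with probability tending to $1/3$. By Proposition \ref{sharp}, no white noise achieves a larger limit. As $d_0\uparrow1/2$ the optimal probability increases to $2/3$.
\end{remark}

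Combining the two theorems gives the minimax result.

\begin{thm}\label{minimax}
Let $d_0,d_1,\rho,\gamma$ be as in Theorem \ref{upper}, and let $\mathcal U(d_0)\subset\mathcal C\subset\mathcal G(d_0)$. Then
\[
\inf_{\phi\in\mathcal T(\gamma,d_1)}\ \sup_{X\in\mathcal C}\ \liminf_{n\to\infty}\E\phi_n(X)=p(\gamma,\rho)
\]
and
\[
\inf_{\phi\in\mathcal T(\gamma,d_1)}\ \sup_{X\in\mathcal C}\ \limsup_{n\to\infty}\E\phi_n(X)=
\begin{cases}1&\text{if }\gamma<\rho,\\0&\text{if }\gamma>\rho.\end{cases}
\]
The test $\phi^*$ attains both values.
\end{thm}

We do not determine the second value when $\gamma=\rho$.

\begin{remark}
Some restriction on the tests is necessary. Consider the invariant test that rejects when $\sum(X_t-\bar X)^2>\log n\sum(X_t-X_{t-1})^2$. It is consistent against $Y^{(d)}$. By the ergodic theorem, its rejection probability tends to zero for every nonconstant stationary ergodic process with finite variance. However, it measures the scale of the data at the highest frequencies, which semiparametric procedures deliberately avoid. Theorem \ref{minimax} gives the cost of avoiding them.
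\end{remark}

The bound in Theorem \ref{upper} is below one because partial sums retain a trace of the high frequencies. In spectral terms, this is leakage. Our last result shows that no such bound holds once leakage is removed.

Let $E_n\ne\{0\}$ be subspaces of $\R^n$ orthogonal to the constants, with orthogonal projections $\Pi_n$. Write $\widehat v(\lambda)=\sum_tv_te^{\i t\lambda}$, and $|v|$ for the Euclidean norm. We call $(E_n)$ \emph{leakage-free} if, for some $\gamma\in(0,1)$,
\begin{equation}\label{leak}
\sup_{v\in E_n,\ |v|=1}\int_{\nu>n^{\gamma-1}}|\widehat v|^2=O(n^{-M})\qquad\text{for every }M.
\end{equation}

\begin{thm}\label{taper}
Let $(E_n)$ be leakage-free and let $-1/2<d_0<1/2<d<3/2$. There is $X\in\mathcal U(d_0)$ such that the total variation distance between the laws of
\[
\frac{\Pi_nX}{|\Pi_nX|}\qquad\text{and}\qquad\frac{\Pi_nY^{(d)}}{|\Pi_nY^{(d)}|}
\]
tends to zero as $n\to\infty$. Hence $\E\phi_n(X)-\E\phi_n(Y^{(d)})\to0$ for every sequence of scale invariant tests that depend on the data only through $\Pi_n$.
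\end{thm}

\begin{remark}
Let $w\ne0$ be a $C^\infty$ taper with compact support in $(0,1)$. Sample the real and imaginary parts of $w(x)e^{2\pi\i jx}$, $0\le j\le s$, on the whole sample and on each epoch, and normalize the nonzero vectors. Their Gram matrix is bounded below for large $n$, because different epochs are disjoint and the epoch vectors vanish on a fixed fraction of each epoch. Each vector satisfies the estimate in \eqref{leak}, with $\gamma$ replaced by any larger exponent. So the vectors of their span that are orthogonal to the constants form a leakage-free sequence. Theorem \ref{taper} therefore covers every location and scale invariant function of the tapered versions of the transforms in \eqref{Q}.
\end{remark}

\section{Consequences for the tuning parameter $m$}
\cite{OHP} examine exponents $\gamma$ between $0.3$ and $0.7$ and recommend $\gamma=1/2$. Table \ref{tab} gives the corresponding solutions of \eqref{pdef} for their testing problem, where $\rho=d_0+1/2$.

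\begin{table}[ht]
\centering
\begin{tabular}{c|cccccc}
\toprule
$d_0$&$-.25$&$0$&$.25$&$.35$&$.45$&$.49$\\
\midrule
$\gamma=.3$&0&.11&.35&.49&.68&.82\\
$\gamma=.5$&0&0&.19&.33&.55&.72\\
$\gamma=.7$&0&0&.03&.15&.38&.59\\
\bottomrule
\end{tabular}
\caption{The minimax value $p(\gamma,d_0+1/2)$, rounded to two decimals.}\label{tab}
\end{table}

For $\gamma=1/2$ the value is positive exactly when there is long memory. For every fixed $\gamma<1$ it tends to one as $d_0\uparrow1/2$. So no change of statistic or of critical values within $\mathcal T(\gamma,1/2)$ extends the asymptotic level to all processes satisfying \eqref{spec}.

This does not contradict the results of \cite{OHP}, because our innovations are dependent. The examples also involve very widely separated time scales. The table describes the limits of the asymptotic theory, and is not a prediction of empirical sizes in moderate samples.

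\section{Proofs}
Constants $C$ do not depend on $n$. We use two known facts about a linear $I(d)$ process $Y$ with $1/2<d<3/2$:
\begin{equation}\label{known}
\E(Y_{t+k}-Y_t)^2\le Ck^{2d-1},\qquad n^{-H}\sum_{t=1}^nY_t\sin(2\pi t/n)\overset{\mathcal D}{\longrightarrow}\mathcal N(0,\varsigma^2),\quad\varsigma>0.
\end{equation}
For the first see Section 3.3 of \cite{GKS}. For the second see Theorem 2.1 and Lemma 2.1 of \cite{OHP2}. Summation by parts gives, for all $a,b\in\R$,
\begin{equation}\label{abel}
\Big|\sum_{t=1}^nX_t\sin(2\pi t/n)\Big|\le\frac{2\pi}n\sum_{k=0}^{n-1}|S_k-a-bk|.
\end{equation}

\subsection{Proof of Proposition \ref{member}}
Both tests are invariant. Let $X=Y^{(d)}+W$ as in Definition \ref{tests}.

By summation by parts, the Fourier sums of $W$ at the first Fourier frequency, over the sample or over an epoch, are at most $C\|W\|_n=o_P(\ell^H)$ in modulus. By \eqref{known}, the Fourier sum of $Y^{(d)}$ over an epoch has second moment at most $C\ell^{2H}$, since we may subtract the value at the start of the epoch. Hence the denominator for $j=1$ in \eqref{Q} is $O_P(\ell^{2d})$, while $n^{2d}/I_n(2\pi/n)=O_P(1)$. The estimator $\widehat d$ is at most $1/2$ by definition, so
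\[
1/Q_{n,m}(s,\widehat d)=O_P(m^{1-2d})=o_P(1).
\]
The critical value is the $(1-\alpha)$-quantile of a nonnegative variable with mean $s$. It is at most $s/\alpha$, and the test rejects with probability tending to one.

For the V/S test, let $S_k^*=S_k-kS_n/n$ for $0\le k\le n$, and $S_k^*=0$ otherwise. The statistic is $(q/n)^{2\widehat d}V_n/\widehat s^{\,2}$, where
\[
V_n=\frac1{n^2}\min_a\sum_{k=0}^{n-1}(S_k^*-a)^2,\qquad \widehat s^{\,2}=\frac1{nq}\sum_{k\in\mathbb Z}(S^*_{k+q}-S^*_k)^2.
\]
By \eqref{known} and \eqref{abel}, $n^{2H-1}/V_n=O_P(1)$. Moreover
\[
\widehat s^{\,2}\le \frac{2q}n\sum_{t\le n}(Y_t^{(d)})^2+\frac Cq\|W\|_n^2=O_P(qn^{2H-2}).
\]
So the reciprocal of the statistic is $O_P((q/n)^{1-2\widehat d})=o_P(1)$. The critical values are bounded on the compact range of $\widehat d$. \qed

\subsection{Construction of the examples}\label{constr}
Fix $-1/2<d_0<1/2<d<3/2$. Let $\tau:[0,\infty)\to[1,\infty)$ be continuous and strictly increasing, with $\tau(y)\ge e^y$ for large $y$. It will be chosen later.

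We first build a random spectral density whose graph is a sawtooth in logarithmic coordinates. Each tooth has the slope of an $I(d)$ spectrum and lies below $\nu^{-2d_0}$. Rare additions make the mean spectral density exactly $\nu^{-2d_0}$. We then refresh the randomness slowly in time, to obtain an ergodic process.

\medskip\noindent{\bf The random spectral density.}
Let $\omega_i=(U_i,\chi_i)$, $i\ge1$, where all the variables are independent, $U_i$ is uniform on $[0,1]$ and $\chi_i$ is Bernoulli with mean $i^{-2}$. Put
\[
\Theta(y)=\sum_{i\ge1}U_i\min\{1,(2-|\sqrt y-i|)_+\},\qquad y_k=k+\Theta(k),\qquad T_k=\tau(y_k)\quad(k\ge1),
\]
and $T_0=1/2$. We have $0\le\Theta\le4$ and $|\Theta'(y)|\le1/(2\sqrt y)$ almost everywhere. So $(y_k)$ is increasing, and $y_k-y_{k-1}\to1$ uniformly in $\omega$. Define $F$, with values in $(0,1]$, by
\[
F(\lambda)=(T_k\nu)^{-2(d-d_0)}\qquad\text{if }1/T_k<\nu\le1/T_{k-1}.
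\]
Consider the deterministic bands $B_1=\{\nu>1/\tau(1)\}$ and $B_j=\{1/\tau(j)<\nu\le1/\tau(j-1)\}$, $j\ge2$, and put
\[
F^*=F+j^2\chi_j(1-\E F)\qquad\text{on }B_j.
\]
Then $\E F^*=1$, and $F\le F^*\le2j^2$ on $B_j$. By the Borel--Cantelli lemma, almost surely $F^*=F$ near the origin and $C_\omega:=\sup F^*<\infty$.

The restriction of $F^*$ to $B_j$ depends only on $\chi_j$ and on the $\Theta(k)$ with $j-5<k\le j$. It is therefore a function of $(\omega_i)_{i\in\mathcal I_j}$ for a finite set $\mathcal I_j$, and each $i$ belongs to only finitely many of these sets.

\begin{lem}\label{ergodic}
There are a process $X\in\mathcal U(d_0)$, a process $\widetilde X$ and a $\sigma$-field $\mathcal E$ for which $\omega$ is measurable, with the following properties. Given $\mathcal E$, the processes $X$ and $\widetilde X$ are jointly Gaussian and centred, and $\widetilde X$ is stationary with spectral density $F^*\nu^{-2d_0}$. For each large $n$ we have $X=\widetilde X+W'+W''$, where for all $v\in\R^n$
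\begin{equation}\label{errors}
\E\Big[\Big(\sum_{t=1}^nv_tW'_t\Big)^2\,\Big|\,\mathcal E\Big]\le C\log^2n\int_{\nu>1/\log n}|\widehat v|^2,\qquad \E\sum_{t=1}^n(W''_t)^2\le e^{-n}.
\end{equation}
\end{lem}

\begin{proof}
Let $\pi_i\in(0,1)$, to be chosen. The variable $\xi_t$ consists of the following independent ingredients: for each $i$, a mark that is present with probability $\pi_i$, and a copy of $\omega_i$; for each $j$, a standard Gaussian white noise indexed by $\mathbb Z$. Let $\omega_i(t)$ be the copy attached to the last $i$-mark at or before time $t$. Take $\omega=\omega(0)$, and let $\mathcal E$ be generated by all the marks and copies.

For each $j$, define a process $Z^j$ as follows. At every time carrying an $i$-mark with $i\in\mathcal I_j$, start a new stationary Gaussian path with spectral density $F^*\ind_{B_j}$, where $F^*$ is computed from the current $\omega(t)$. The path is obtained by filtering the $j$th white noise attached to that time, and $Z^j$ follows it until the next such mark.

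Given $\mathcal E$, the $Z^j$ are independent centred Gaussian sequences. The conditional covariance operator of $Z^j$ on $\ell^2(\mathbb Z)$ is block diagonal, with norm at most $2j^2$. Unconditionally,
\[
\E Z^j_0Z^j_t=r_j^{|t|}\int_{B_j}e^{\i t\lambda},\qquad r_j=\prod_{i\in\mathcal I_j}(1-\pi_i).
\]
So the spectral density $h_j$ of $Z^j$ is the Poisson integral of $\ind_{B_j}$ at radius $r_j$. As $r_j\to1$, we have $h_j\to1$ a.e.\ on $B_j$, and eventually $h_j\ge1/3$ on $B_j$. We require the latter.

Let $\epsilon^j$ be obtained from $Z^j$ by the filter with transfer function $\ind_{B_j}h_j^{-1/2}$, and put $X^j=(1-L)^{-d_0}\epsilon^j$. The $\epsilon^j$ are mutually uncorrelated, with spectral densities $\ind_{B_j}$. Hence $\epsilon=\sum_j\epsilon^j$ is a white noise of variance one, and it is a shift-equivariant function of $(\xi_t)$. Put $X=\sum_jX^j=(1-L)^{-d_0}\epsilon$. The operator bound gives
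\begin{equation}\label{cond}
\E\Big[\Big(\sum_tv_tX^j_t\Big)^2\,\Big|\,\mathcal E\Big]\le6j^2\int_{B_j}|\widehat v|^2\nu^{-2d_0}.
\end{equation}
Since $\sum_jj^2\int_{B_j}\nu^{-2d_0}<\infty$, the conditional variance of $X_0$ is bounded by a constant. The same holds for $\epsilon_0$. Thus $X\in\mathcal U(d_0)$.

Let $\widetilde Z^j$ be the path that $Z^j$ follows at time $0$, continued over all of $\mathbb Z$. Put $\widetilde X^j=(1-L)^{-d_0}\widetilde Z^j$ and $\widetilde X=\sum_j\widetilde X^j$. This process has the required conditional law, and $\widetilde X^j$ also satisfies \eqref{cond}.

For fixed $j$ and $t$, we claim that $\E(X^j_t-\widetilde X^j_t)^2\to0$ as $r_j\to1$. Indeed, the coefficients of the filter taking $Z^j$ to $X^j$ converge in $\ell^2$ to those of the transfer function $\ind_{B_j}(1-e^{-\i\lambda})^{-d_0}$, which takes $\widetilde Z^j$ to $\widetilde X^j$. By the operator bound, both filters may be replaced by one finite filter, at an arbitrarily small cost in $L^2$. Finally, on any fixed time interval, $Z^j=\widetilde Z^j$ outside an event of $\mathcal E$ whose probability tends to zero. This proves the claim.

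Each $i$ lies in finitely many $\mathcal I_j$. We can therefore choose the $\pi_i$ so small that, for every $j$,
\[
\sum_{1\le t\le N_j}\E(X^j_t-\widetilde X^j_t)^2\le e^{-N_j-j},\qquad N_j=e^{\tau(j)}.
\]
Let $W''$ be the sum of the uncorrelated terms $X^j-\widetilde X^j$ over the $j$ with $\tau(j)\ge\log n$, and let $W'$ be the sum over the other $j$. The bound on $W''$ follows at once. In the bands contributing to $W'$ we have $j\le C\log\log n$, $\nu>1/\log n$ and $\nu^{-2d_0}\le C\log n$. So \eqref{cond} gives the bound on $W'$.
\end{proof}

\noindent{\bf The tooth seen by a sample of size $n$.}
Put $y=\tau^{-1}(n)$. Let $k=k(n,\omega)$ be the first index with $y_k\ge y$, and put $D_n=y_k-y$. Then
\begin{equation}\label{unif}
D_n\overset{\mathcal D}{\longrightarrow}\text{Uniform}[0,1],\qquad y_{k-1}-y=D_n-1+o(1).
\end{equation}
To see this, note that some $U_i$ has weight one in $\Theta(y)$, so the fractional part of $\Theta(y)-y$ is exactly uniform. Also $y_j=j+\Theta(y)+O(y^{-1/2})$ for $|j-y|\le6$. Hence $D_n$ differs from that fractional part by $O(y^{-1/2})$, except on an event of probability $O(y^{-1/2})$.

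Let $\Omega_n\in\mathcal E$ be the event that $F^*=F$ on $\{\nu\le1/T_{k-1}\}$. Then $P(\Omega_n)\to1$. Put
\[
\sigma_n=T_k^{-(d-d_0)},\qquad f_n=\sigma_n^{-2}F^*\nu^{-2d_0}.
\]
Thus $f_n$ is the conditional spectral density of $\widetilde X/\sigma_n$. On $\Omega_n$ it equals $\nu^{-2d}$ for $1/T_k<\nu\le1/T_{k-1}$. It is smaller than $\nu^{-2d}$ at lower frequencies and larger at higher frequencies.

Let $Y'$ be obtained from $\widetilde X/\sigma_n$ by the filter $\min(1,\nu^{-d}f_n^{-1/2})$, and put $W'''=\widetilde X-\sigma_nY'$. Then
\begin{equation}\label{decomp}
X=\sigma_nY'+W'+W''+W'''.
\end{equation}
On $\Omega_n$ the conditional spectral densities satisfy
\begin{equation}\label{dens}
f_{Y'}\le\nu^{-2d}\ \text{ with equality for }\nu>1/T_k,\qquad f_{W'''}\le C_\omega\nu^{-2d_0}\ind\{\nu>1/T_{k-1}\}.
\end{equation}

The next lemma shows that the deficit of $Y'$ at very low frequencies cannot be detected. We use the bound
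\begin{equation}\label{tv}
d_{TV}\big(\mathcal N(0,\Gamma'),\mathcal N(0,\Gamma)\big)\le2\|\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}-I\|_{HS}.
\end{equation}
It follows from Pinsker's inequality when the Hilbert--Schmidt norm is at most $1/2$, and is trivial otherwise.

\begin{lem}\label{low}
Let $T\ge n$. Let $Y'$ be a centred stationary Gaussian process whose spectral density is at most $\nu^{-2d}$, with equality for $\nu>1/T$. The total variation distance between the laws of $(Y'_t-Y'_0)_{1\le t\le n}$ and $(Y^{(d)}_t)_{1\le t\le n}$ is at most $C(n/T)^{3-2d}$.
\end{lem}

\begin{proof}
Let $\Gamma'$ and $\Gamma$ be the covariance matrices of the $n$ increments of $Y'$ and $Y^{(d)}$. For $v\in\mathbb C^n$, the function $\widehat v$ equals its convolution with $\Delta(\lambda)=\sum_{t=1}^ne^{\i t\lambda}$. If $\nu(\lambda)\le1/n$, then $|\Delta(\lambda-x)|\le C\min(n,1/|x|)$ for $|x|\le\pi$. The Cauchy--Schwarz inequality gives
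\[
|\widehat v(\lambda)|^2\le C\,v^*\Gamma v\int_{-\pi}^{\pi}\min(n,1/|x|)^2|x|^{2d-2}dx\le Cn^{3-2d}\,v^*\Gamma v,
\]
because $1/2<d<3/2$. Equivalently, $u_\lambda^*\Gamma^{-1}u_\lambda\le Cn^{3-2d}$ for $u_\lambda=(e^{\i t\lambda})_{1\le t\le n}$. Since
\[
0\le\Gamma-\Gamma'\le\int_{\nu\le1/T}u_\lambda u_\lambda^*\,\nu^{2-2d},
\]
the nonnegative matrix $I-\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}$ has trace at most $C(n/T)^{3-2d}$. Its Hilbert--Schmidt norm is no larger, and \eqref{tv} applies.
\end{proof}

\subsection{Proof of Theorem \ref{example}}
Write $p=p(\gamma,\rho)$. If $\gamma=0$, take $\tau(y)=\exp(y^2)$. If $\gamma>0$, take
\[
\tau(y)=\exp(\Lambda^y),\qquad\Lambda=\frac{\rho(1-p)}{p(1-\rho)}>1.
\]
In the second case \eqref{pdef} gives
\begin{equation}\label{Lambda}
1-\rho+\frac\rho\Lambda=\frac{1-\rho}{1-p}=(1-\gamma)\Lambda^{-p}.
\end{equation}
Let $X$ be the process of Lemma \ref{ergodic}, and put
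\[
A_n=\Omega_n\cap\{T_k\ge n\log n\}\cap\{T_{k-1}^{\rho}T_k^{1-\rho}\le n^{1-\gamma}/\log n\}\in\mathcal E.
\]

\noindent{\bf Probability of $A_n$.}
If $\gamma>0$, then \eqref{unif} gives
\[
\log T_k=\Lambda^{D_n}\log n,\qquad\log T_{k-1}=\Lambda^{D_n-1+o(1)}\log n.
\]
By \eqref{Lambda}, the two inequalities in $A_n$ become $D_n\ge o(1)$ and $D_n\le p+o(1)$.

If $\gamma=0$, then $\log\log n=o(y)$ and
\[
\log(T_k/n)=2y(D_n+o(1)),\qquad\log(T_{k-1}/n)=2y(D_n-1+o(1)).
\]
The inequalities become $D_n\ge o(1)$ and $D_n\le\rho+o(1)$, and here $\rho=p$. All the error terms are uniform in $\omega$. In both cases $P(A_n)\to p$.

\medskip\noindent{\bf The coupling.}
If $v$ is the indicator of an interval, then $|\widehat v|\le2/\nu$. By \eqref{dens}, on $A_n$ the partial sums of $W'''$ are conditionally Gaussian with variance at most
\[
4C_\omega\int_{\nu>1/T_{k-1}}\nu^{-2-2d_0}\le CC_\omega T_{k-1}^{2H_0}.
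\]
The Gaussian tail bound then gives $\|W'''\|_n=O_P(T_{k-1}^{H_0}\sqrt{\log n})$ on $A_n$. In the same way, \eqref{errors} gives $\|W'\|_n=O_P(\log^3n)$, and it also gives $\|W''\|_n=o_P(1)$. These two terms are of smaller order, since $T_{k-1}$ exceeds a fixed positive power of $n$. Therefore, on $A_n$,
\begin{equation}\label{small}
\frac{\|W'+W''+W'''\|_n}{\sigma_n}=O_P\Big((T_{k-1}^\rho T_k^{1-\rho})^H\sqrt{\log n}\Big)=o_P(n^{(1-\gamma)H}),
\end{equation}
where we used $H>1/2$.

Conditionally on $\mathcal E$, take a maximal coupling of $(Y'_t-Y'_0)_{1\le t\le n}$ with a copy $Y$ of $Y^{(d)}$. The conditional law of $Y$ does not depend on $\mathcal E$, so $Y$ is independent of $A_n$. By Lemma \ref{low}, the probability that $A_n$ occurs and the two vectors differ is $O((\log n)^{2d-3})=o(1)$. Put
\[
\mu_n=\sigma_nY'_0,\qquad W=\ind_{A_n}\big((X-\mu_n)/\sigma_n-Y\big).
\]
Now \eqref{coupling} follows from \eqref{decomp} and \eqref{small}.

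For the last assertion, repeat the construction with all $U_i=0$. Only the law of $D_n$ changes: now $D_n=\lceil y\rceil-y$. Since $y\to\infty$ with increments tending to zero, $D_n\to p/2$ along a subsequence. Along it $P(A_n)\to1$. \qed

\subsection{Proof of Theorem \ref{upper}}
The quantity $R_t$ is nondecreasing in $t$. As a function of the data, it is a seminorm that vanishes on constants, so $\phi^*$ is invariant. Clearly $R_t(X)\le\|X\|_t$, and \eqref{abel} gives
\begin{equation}\label{Rlow}
\Big|\sum_{t=1}^nX_t\sin(2\pi t/n)\Big|\le2\pi R_n.
\end{equation}
If $X\in\mathcal G(d_0)$, the inequality $R_{2^i}\le\sum_{l=0}^i2^{1-l}\sum_{k\le2^l}|S_k-k\mu|$ shows that $\E R_{2^i}=O(2^{i(H_0+\eta)})$ for every $\eta>0$. By Markov's inequality, the Borel--Cantelli lemma and monotonicity,
\begin{equation}\label{growth}
R_t=O(t^{H_0+\eta})\quad\text{for every }\eta>0,\text{ almost surely.}
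\end{equation}

\noindent{\bf Proof of (i).}
Let $Y$ be a linear $I(d)$ process with $d>d_1$, and let $\|W\|_n=o_P(n^{(1-\gamma)H})$. We have $R_t(Y)\le\sum_{k\le t}|Y_k-Y_0|$. So \eqref{known} and \eqref{Rlow} give
\begin{equation}\label{RY}
\E R_t(Y)^2\le Ct^{2H},\qquad n^H/R_n(Y)=O_P(1).
\end{equation}
Summing over dyadic values of $t$, we get $\sup_{1\le t\le n}R_t(Y)/t^H=O_P(\sqrt{\log n})$. Also $R_t(W)/t^H=o_P(1)$, uniformly for $n^{1-\gamma}\le t\le n$. Hence, uniformly in that range,
\[
\frac{R_t(Y+W)}{R_n(Y+W)}\le O_P(\sqrt{\log n})\,(t/n)^H.
\]
Since $H>H_1$, the test rejects with probability tending to one.

For the trend model, \eqref{growth} gives $R_t(Z)=o(t)$ almost surely. So $\sup_{t\le n}R_t(X)/t=O_P(n^\beta)$. By a Riemann sum approximation,
\[
\frac{R_n(X)}{n^{1+\beta}}\ge\min_b\int_0^1\Big|\int_0^xg(u)\,du-bx\Big|\,dx-o_P(1),
\]
and the minimum is positive. Thus $R_t/R_n\le O_P(1)\,t/n$ uniformly in $t\le n$, which suffices when $H_1=1$.

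\medskip\noindent{\bf Proof of (ii).}
Fix a path satisfying \eqref{growth}. If $R_t\equiv0$, the test never rejects. Otherwise we may rescale the path so that $R_t\ge2$ for large $t$. A rejection at a large $n$ then forces $R_n\ge n^{\gamma H_1}/\log n$. If $\gamma>\rho$, this can happen only finitely often, by \eqref{growth}.

Assume now that $\gamma\le\rho$. Choose $H_0<H_0'<H_1'<H_1$ and put
\[
\rho'=H_0'/H_1'\in(\gamma,1),\qquad p'=p(\gamma,\rho'),\qquad c=-\log(1-\gamma)=K(p',\rho').
\]
We work in the time scale $v=\log\log t$. Put
\[
r(v)=\log R_t,\qquad x(v)=\frac{r(v)}{H_1'e^v}.
\]
The function $r$ is nondecreasing, and $0<x(v)\le\rho'$ for large $v$. With $v_n=\log\log n$, a rejection at $n$ implies
\begin{equation}\label{window}
r(v_n)-r(v)\ge H_1(e^{v_n}-e^v)-v_n\qquad\text{for all }v\in[v_n-c,v_n].
\end{equation}
Fix a large $n_0$ and consider the union of the windows $[v_n-c,v_n]$ over all rejections with $n_0\le n\le N$. We may assume that it is nonempty. Let $[a_1,b_1],\dots,[a_I,b_I]$ be its connected components, in increasing order.

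In a minimal cover of $[a_i,b_i]$ by these windows, no point lies in three windows. So the cover has at most $2b_i/c$ members. Order them from left to right. Apply \eqref{window} in the first one with $v=a_i$, and in each later one with $v$ equal to the right end of its predecessor. Summing gives
\begin{equation}\label{rise}
r(b_i)-r(a_i)\ge H_1(e^{b_i}-e^{a_i})-2b_i^2/c\ge H_1'(e^{b_i}-e^{a_i}).
\end{equation}
The last step holds for large $n_0$, because $e^{b_i}-e^{a_i}\ge\gamma e^{b_i}$.

Put $x_i=x(a_i)$ and $z_i=x(b_i)$. Inequality \eqref{rise} and the monotonicity of $r$ give, respectively,
\[
b_i-a_i\le\log\frac{1-x_i}{1-z_i},\qquad a_{i+1}-b_i\ge\log\frac{z_i}{x_{i+1}}.
\]
In particular $x_i<z_i\le\rho'$. It follows that
\begin{align*}
\sum_{i\le I}(b_i-a_i)-p'(b_I-a_1)
&=(1-p')\sum_{i\le I}(b_i-a_i)-p'\sum_{i<I}(a_{i+1}-b_i)\\
&\le\sum_{i\le I}\big[K(p',z_i)-K(p',x_i)\big]+p'\log\frac{z_I}{x_1}.
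\end{align*}
The function $K(p',\cdot)$ is nonnegative, decreases on $(0,p']$ and increases on $[p',1)$. So each bracket is negative if $z_i\le p'$, and is at most $K(p',\rho')=c$ otherwise. Since $x_1$ does not depend on $N$, we obtain
\[
\sum_{i\le I}(b_i-a_i-c)\le p'\log\log N+O(1).
\]

The rejections belonging to the $i$th component have $v_n\in[a_i+c,b_i]$. If $n_i$ is the first of them, the sum of their weights $1/(n\log n)$ is at most $1/n_i+b_i-a_i-c$. Since $n_{i+1}^{1-\gamma}>n_i$, the sum of the $1/n_i$ is bounded. This proves \eqref{density} with $p'$ in place of $p(\gamma,\rho)$. Now let $\rho'\downarrow\rho$.

The averages in \eqref{density} are uniformly bounded. By Fatou's lemma, \eqref{density} also holds with $\E\phi_n^*(X)$ in place of $\phi_n^*(X)$. This gives the bound on the lower limit. \qed

\subsection{Proof of Proposition \ref{sharp}}
Suppose first that $\gamma>0$, and take $1/2\le d_1<d$. By invariance and Theorem \ref{upper}(i), $\E\phi_n^*(X)\ge P(A_n)-o(1)$. So $\liminf P(A_n)\le p(\gamma,H_0/H_1)$ by Theorem \ref{upper}(ii). Let $d_1\uparrow d$.

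Suppose now that $\gamma=0$. Fix $0<H'<H$ and $\eta>0$. By \eqref{RY} and $\|W\|_n=o_P(n^H)$, there is an integer $M\ge2$ such that, for all large $n$,
\[
P\big(R_n(X)>M^{H'}R_{n/M}(X)\big)\ge P(A_n)-\eta.
\]
By monotonicity and \eqref{growth}, the set of integers $i$ with $R_{M^i}>M^{H'}R_{M^{i-1}}$ almost surely has upper density at most $H_0/H'$. Fatou's lemma gives $\liminf P(A_n)\le H_0/H'+\eta$. Let $H'\uparrow H$ and $\eta\downarrow0$. \qed

\subsection{Proof of Theorem \ref{minimax}}
The upper bounds follow from Theorem \ref{upper}. For the lower bounds we may assume $\gamma<\rho$. Let $\phi\in\mathcal T(\gamma,d_1)$, and take $d>d_1$ so close to $d_1$ that $\gamma<H_0/H$. For either process of Theorem \ref{example},
\[
\E\phi_n(X)\ge\E[\ind_{A_n}\phi_n(Y+W)]=P(A_n)-o(1).
\]
The second process gives $\limsup\E\phi_n(X)=1$. The first gives $\liminf\E\phi_n(X)\ge p(\gamma,H_0/H)$, which tends to $p(\gamma,\rho)$ as $d\downarrow d_1$. \qed

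\subsection{Proof of Theorem \ref{taper}}
Let $\kappa_n$ be $e^{-n}$ plus the left side of \eqref{leak}. There is a nondecreasing sequence $M_n\to\infty$ with $\kappa_n\le n^{-M_n}$ for large $n$. Choose a nondecreasing sequence $1\le u_j\to\infty$ such that $8e^{2u_n}\le M_n$ for large $n$. Let $\log\log\tau$ be the continuous function that vanishes at $0$ and has slope $u_j$ on $[j-1,j]$. We use the construction of Section \ref{constr} with this $\tau$.

Since the slopes tend to infinity, \eqref{unif} implies that $\log T_k/\log n\to\infty$ and $\log T_{k-1}/\log n\to0$ in probability. We may therefore work on the event
\[
\Omega_n\cap\{T_k\ge n\log n,\ T_{k-1}\le n^{1-\gamma}\}\in\mathcal E,
\]
whose probability tends to one. For large $n$ we also have $y_k\le y+2\le n$. Hence $\log T_k\le e^{2u_n}\log n$, and
\begin{equation}\label{kappa}
T_k^7\kappa_n\le n^{-M_n/8}\to0.
\end{equation}

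Apply \eqref{errors} and \eqref{dens} to an orthonormal basis of $E_n$. The frequencies involved satisfy $\nu>n^{\gamma-1}$, where $\nu^{-2d_0}\le Cn$. Also $\sigma_n^{-2}\le T_k^4$. So \eqref{decomp} gives
\[
\delta_n^2:=\E\big[|\Pi_n(X/\sigma_n-Y')|^2\,\big|\,\mathcal E\big]=O_P(T_k^4n^2\kappa_n).
\]
By \eqref{kappa} and $n\le T_k$, we have $n\delta_n^2\to0$ in probability.

For a unit vector $v\in\R^n$ we have $|\widehat v|^2\le n$. By \eqref{dens}, the conditional variance of $\sum_tv_tY'_t$ is at least $2^{-2d}(1-Cn/T_k)$, which is bounded away from zero. Standardize $\Pi_nY'$ to have identity conditional covariance on $E_n$. After the same transformation, the conditional covariance of $\Pi_nX/\sigma_n$ differs from the identity by at most $C(\sqrt n\,\delta_n+\delta_n^2)$ in Hilbert--Schmidt norm.

Both vectors are conditionally Gaussian and centred. By \eqref{tv}, the distance between their conditional laws tends to zero in probability. Since $E_n$ is orthogonal to the constants, Lemma \ref{low} shows that the conditional law of $\Pi_nY'$ is within $o(1)$ of the law of $\Pi_nY^{(d)}$. Passing to directions removes the factor $\sigma_n$. Integrating over $\mathcal E$ completes the proof. \qed

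\end{document}
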